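\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,enumitem,geometry,algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\tran}{^\intercal}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\pow}{\operatorname{pow}}
\newcommand{\eps}{\varepsilon}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{remark}{Remark}

\title{The Communication Cost of Optimal Selective Inference\\ in Distributed Linear Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Selective inference with distributed data re-uses the samples that local machines spent on choosing a model. Existing procedures save communication by sending one summary per machine and by conditioning on more than the chosen model. We ask how much communication it takes to match the optimal selective test on the pooled data. We work in a Gaussian linear model with known variance and $d$ selected predictors out of $p$.

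Conditional on the local Lasso supports and signs, we give a test with exact level and power within $\eps$ of the optimum, provided the central machine holds out a fixed share of the information. The number of exchanges depends only on $\eps$, the level and that share. After a one-time agreement on a noise matrix, each machine sends $O(d)$ numbers.

Two worst-case lower bounds complement this result. First, there are designs with $d\le\log^2p$ on which the optimal test has power near one, while one message of $\exp(c\sqrt{\log p})$ bits gives almost no power. Second, if we condition only on the union of the local supports and the tested predictor, there are designs with $d=O(\log p)$ on which the optimal test has nearly full-data power, while beating data splitting takes $\Omega(p)$ bits in any number of exchanges.
\end{abstract}

\section{Introduction}

When data are spread over several sites, a model is often chosen in two stages. Each site runs a sparse regression, and a coordinator combines the selected predictors. Tests in the resulting model must account for this choice. Data splitting does so by using only a held-out sample. Data carving \citep{fithian2014} conditions on the outcome of selection and re-uses what is left of the other samples. In Gaussian linear models it yields a uniformly most powerful unbiased test.

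\citet{liu2023} brought carving to distributed data. They asked whether a central machine can re-use the local samples, what it must learn from the local machines, and how many exchanges this takes. In their procedure each machine sends one message of $O(d^2)$ numbers, where $d$ is the size of the selected model. Inference is approximate, and it conditions on the subgradient of every local Lasso. These economies can be expensive. For example, a machine that selects nothing has its whole score vector conditioned upon, and so contributes no information. This leaves open whether the optimal test can be reached at all with short messages, and which economies are forced by the distributed setting.

We answer these questions for the Gaussian linear model with known variance. The answer depends on the conditioning event and on whether the machines may interact.
\begin{enumerate}
\item \emph{Given the local supports and signs, a few exchanges suffice.} Suppose the holdout carries a fixed share of the information. Then an exact test comes within $\eps$ of the optimal power, using a number of exchanges that does not grow with $p$, $d$, the number of machines or the rarity of the selection event (Theorem~\ref{thm:upper}).
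\item \emph{One message does not suffice.} On some designs with $d\le\log^2p$, a valid one-shot protocol with messages polynomial in $d$ has almost no power. Yet the selection event has probability near one, and the optimal test has power near one (Theorem~\ref{thm:oneshot}).
\item \emph{Given only the aggregated model, short messages do not suffice.} On some designs with $d=O(\log p)$, a valid protocol needs $\Omega(p)$ bits to improve on data splitting, however many exchanges it uses. Yet the optimal test is nearly as powerful as if there had been no selection (Theorem~\ref{thm:union}).
\end{enumerate}
So, in the worst case, short messages force some extra conditioning. Conditioning on the subgradients is unnecessary, and it can be removed by interaction.

Section~\ref{sec:setup} sets up the problem and reviews related work. Section~\ref{sec:proc} describes the procedure, and Section~\ref{sec:theory} states the results. Section~\ref{sec:conc} concludes. All proofs are in the Appendix.

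\section{Problem setup and background}\label{sec:setup}

\subsection{Setup}

There are $K$ local machines and a central machine, numbered $0$. Machine $k$ holds a fixed design $X_k$ with $p$ columns and a response $y_k$. Each local machine solves
\begin{equation}\label{eq:lasso}
\underset{b\in\R^p}{\text{minimize}}\ \ \tfrac12\|y_k-X_kb\|_2^2+\lambda\|b\|_1
\end{equation}
and reports the support $\widehat E_k$ and the signs of its solution. Columns need not be normalized. This is equivalent to using normalized columns with predictor-specific penalties, as \citet{liu2023} allow. The central data are held out from selection. The reports are aggregated into a set $\widehat E$, with observed value $E$ of size $d$.

Inference takes place in the selected model
\[
y_k\sim\N(X_{k,E}\beta,\,I)\quad\text{independently for }k=0,\dots,K,\qquad\beta\in\R^d .
\]
We test $\beta_1\le0$ against $\beta_1>0$ at level $\alpha$. Other null values reduce to this one by a shift. Write
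\[
s_k=X_{k,E}\tran y_k,\qquad G_k=X_{k,E}\tran X_{k,E},\qquad S=\sum_{k=0}^Ks_k,\qquad G=\sum_{k=0}^KG_k .
\]
Let $T$ be the first coordinate of $S$, and let $U=S_{-1}$ collect the others. We assume that $G_0$ is invertible. The information about $\beta_1$ is $\calI_0=1/(G_0^{-1})_{11}$ in the holdout and $\calI=1/(G^{-1})_{11}$ in the pooled data. With $z_\alpha$ the upper $\alpha$-quantile of $\N(0,1)$, data splitting has power $\Phi(\beta_1\sqrt{\calI_0}-z_\alpha)$. The full-data $z$-test, had there been no selection, would have power $\Phi(\beta_1\sqrt{\calI}-z_\alpha)$.

\subsection{Problem}

A \emph{protocol} starts after selection. All machines know $E$, $\lambda$ and the local supports and signs, and they may share random numbers. The pair $(X_k,y_k)$ is known only to machine $k$. The machines exchange messages, and the central machine then decides whether to reject. Local computation is unrestricted. A protocol is \emph{one-shot} if each local machine sends a single message and receives none.

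A protocol is \emph{valid given an event} $\calC$, on a family of designs, if
\[
\PP_\beta(\text{reject}\mid\calC)\le\alpha\quad\text{whenever }\beta_1=0,
\]
for every design in the family under which $\calC$ has positive probability. Two kinds of event matter.
\begin{enumerate}
\item A \emph{product event} has the form $\{y_k\in C_k\text{ for }k=1,\dots,K\}$, where $C_k$ is known to machine $k$. Fixing all local supports and signs gives a product event. When the Lasso solutions are unique, each $C_k$ is a convex polyhedron \citep{lee2016}.
\item The event $\{\widehat E=E\}$ is the least that one can condition on. It is a union of product events.
\end{enumerate}

\subsection{Some background}

Given any event $\calC$ of positive probability, the data form an exponential family with sufficient statistic $(T,U)$. The law of $T$ given $U$ and $\calC$ therefore depends on $\beta$ only through $\beta_1$. The \emph{optimal test} rejects when $T$ exceeds the upper $\alpha$-quantile of this law at $\beta_1=0$. It is uniformly most powerful among tests that are unbiased given $\calC$ \citep{fithian2014}. We write $\pow^*_\calC(\beta)$ for its power given $\calC$. This is our benchmark. It depends on all $p$ columns of every local design.

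\subsection{Contributions and other related work}

The closest work is \citet{liu2023} and its extension to quantile regression by \citet{yuan2026}. Both procedures are one-shot in our sense and condition on subgradients. Exact inference with randomization is available on a single machine \citep{panigrahi2024}. There, parametric programming can also remove the conditioning on signs for tests along a line \citep{leduy2022}. For rare selection events, \citet{he2026} study sampling costs, and \citet{zhang2027} bound from below the number of reruns of a black-box rule. We know of no earlier communication lower bound for selective inference, and of no distributed procedure shown to approach the optimal selective power.

Our procedure is built from known parts. Exact $p$-values from a reversible Markov chain are due to \citet{besag1989}. Our chain is related to the proximal sampler \citep{lee2021,chen2022} and to split Gibbs samplers \citep{vono2022}, and our contraction argument follows their analysis. The new step is to decompose the holdout itself into the auxiliary noise, in the manner of \citet{rasines2023}. The chain then preserves the exact conditional law, and its costly step separates across machines.

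Communication lower bounds are known for estimation \citep{zhang2013,braverman2016} and testing \citep{szabo2023}. So are separations between one-shot and interactive protocols \citep{dagan2020,acharya2022}. In our lower bounds, the obstacle is the need to establish that a test is valid given selection. The first bound combines random polytopes of the kind used by \citet{nazarov2003} with the information argument for the index problem \citep{kremer1999}. The second is a reduction from set disjointness \citep{kalyanasundaram1992,razborov1992}.

\section{Exact selective inference with distributed data}\label{sec:proc}

Fix a product event $\calC$. Let $\mu_k$ be the law of $s_k$ given $y_k\in C_k$ when $\beta=0$. Only machine $k$ knows $\mu_k$. The procedure divides the information in the holdout among the local machines.

\begin{assumption}\label{as:share}
There are positive definite matrices $H_1,\dots,H_K$ with $\sum_{k=1}^KH_k\preceq G_0$. The matrix $H_k$ is known to machines $0$ and $k$.
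\end{assumption}

Put $H_0=G_0-\sum_{k=1}^KH_k$. Then $s_0$ has the law of $w_0+\dots+w_K$, where the $w_k\sim\N(H_k\beta,H_k)$ are independent.

\subsection{Communication with the central machine}

The state of the procedure is a vector $s=(s_1,\dots,s_K)$, which starts at the observed values. The pooled statistic $S$ always keeps its observed value. Write $As=\sum_{k=1}^Ks_k$. Let $D$ be the $d\times d$ matrix whose first row and column are zero and whose remaining block is $\{(G_0)_{-1,-1}\}^{-1}$.

One \emph{step} is one exchange. The central machine draws independent $\xi_k\sim\N(0,H_k)$ for $k=0,\dots,K$ and sets
\begin{equation}\label{eq:w}
w_k=\xi_k+H_kD\Big(S-As-\sum_{j=0}^K\xi_j\Big).
\end{equation}
This is a draw of the $w_k$ conditional on $(As+\sum_kw_k)_{-1}=U$. The central machine sends $t_k=s_k+w_k$ to machine $k$. That machine returns a new $s_k$, drawn from the law proportional to
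\begin{equation}\label{eq:local}
\exp\big\{-\tfrac12(t_k-s_k)\tran H_k^{-1}(t_k-s_k)\big\}\,\mu_k(ds_k).
\end{equation}
For the Lasso, this amounts to sampling a Gaussian vector restricted to the machine's own polyhedron.

\subsection{Merging information from the local machines}

To \emph{read out} a state $s$, the central machine draws fresh $w_k$ by \eqref{eq:w} and records the first coordinate of $As+\sum_kw_k$. Algorithm~\ref{algo} compares $T$ with $M$ such readouts. It uses $2R$ steps, and each machine sends and receives $O(MRd)$ numbers.

\begin{algorithm}[ht]
\caption{Exact selective inference with distributed data}\label{algo}
\begin{enumerate}[label=\textbf{STEP \arabic*:},leftmargin=2.2cm]
\item Each local machine sends $s_k$. The central machine forms $S$ and sets $T^{(0)}=T$.
\item Run $R$ steps from the observed state. Call the result the hub.
\item From the hub, run $M$ independent chains of $R$ steps in parallel. Read out their final states to obtain $T^{(1)},\dots,T^{(M)}$.
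\item With $\zeta$ uniform on $(0,1)$, report
\[
\widehat p=\frac{\zeta+\#\{m\ge1:T^{(m)}>T^{(0)}\}}{M+1}.
\]
\end{enumerate}
\end{algorithm}

\section{Theory}\label{sec:theory}

\subsection{Optimal power with few exchanges}

\begin{assumption}\label{as:convex}
Each $C_k$ is convex, and $H_k\succeq\kappa G_k$ for some $\kappa>0$ and all $k\ge1$.
\end{assumption}

The number $\kappa$ measures the size of the holdout. If $G_0\succ\kappa\sum_{k\ge1}G_k$, we may take $H_k=\kappa G_k+\eta I$ for a small $\eta>0$. This needs one transmission of each $G_k$, shared by all coefficients. When the $G_k$ are proportional and a fraction $\rho$ of the data is held out, any $\kappa<\rho/(1-\rho)$ will do. If $\lambda_{\min}(G_0)>\kappa\sum_{k\ge1}\|G_k\|$, the $H_k$ can be multiples of the identity, and no matrix is ever sent.

We measure states in the norm $\|s\|_H^2=\sum_{k=1}^Ks_k\tran H_k^{-1}s_k$.

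\begin{theorem}\label{thm:upper}
Let $\calC$ be a product event of positive probability, and let Assumption~\ref{as:share} hold.
\begin{enumerate}[label=(\roman*)]
\item For all $M,R\ge1$, the $p$-value $\widehat p$ is uniform given $\calC$ when $\beta_1=0$. Also $\PP_\beta(\widehat p\le\alpha\mid\calC)\le\alpha$ when $\beta_1<0$.
\item Let Assumption~\ref{as:convex} hold too, and let $0<\eps<1/2$. There are
\[
M\le\frac{C_\alpha}{\eps^2}\log\frac1\eps,\qquad R\le C_\alpha\Big(1+\frac1\kappa\Big)\log\frac{1+1/\kappa}{\eps},
\]
with $C_\alpha$ depending only on $\alpha$, such that
\[
\PP_\beta(\widehat p\le\alpha\mid\calC)\ge\pow^*_\calC(\beta)-\eps\qquad\text{for every $\beta$ with }\beta_1>0 .
\]
\item Let Assumption~\ref{as:convex} hold. Suppose every transmitted vector $s$ or $t$ is rounded, with error at most $\eta$ in the norm $\|\cdot\|_H$. Then the law of $\widehat p$ changes by at most $5MR\eta$ in total variation.
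\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:upper}. The bounds on $M$ and $R$ do not involve $p$, $d$, $K$, $\beta$ or $\PP_\beta(\calC)$. By part (iii), an error of $\delta$ requires only $O(\log(MRKd/\delta))$ binary places in each coordinate of $H_k^{-1/2}s_k$ and $H_k^{-1/2}t_k$. This makes the theorem comparable with the lower bounds below, which count bits.

\begin{remark}
Part (i) uses only two facts. The holdout statistic is Gaussian, and each local $s_k$ has conditional law proportional to $e^{\beta\tran s_k}\mu_k(ds_k)$. The second fact holds in every canonical generalized linear model, for every local selection rule. So suppose that in such a model the central machine has an estimator $\tilde\beta$ whose law is within $\delta$ of $\N(\beta,G_0^{-1})$ in total variation, for a known $G_0$. With $s_0=G_0\tilde\beta$, the selective level is at most $\alpha+\delta$, however rare the selection event is. We make no claim about power in that setting.
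\end{remark}

\subsection{One message is not enough}

In the lower bounds, $K=2$ and the tested predictor is always kept in the model:
\[
\widehat E=\{1\}\cup\widehat E_1\cup\widehat E_2 .
\]
This rule belongs to the main class of aggregation rules considered by \citet{liu2023}.

\begin{theorem}\label{thm:oneshot}
For all $\alpha,\eps\in(0,1)$ there are $\rho,c>0$ such that the following holds for all large $p$. There are a penalty $\lambda$, an outcome $\calC$ of the local Lasso supports and signs, and a family of designs with
\[
d\le\log^2p,\qquad G_0=\rho I,\qquad G_1,G_2\preceq3I,
\]
that have this property. Take any one-shot protocol that is valid given $\calC$ on the family, and in which machine $1$ sends at most $\exp(c\sqrt{\log p})$ bits. Then for some design in the family and some $\beta$,
\[
\PP_\beta(\calC)\ge1-\eps,\qquad\pow^*_\calC(\beta)\ge1-\eps,\qquad\PP_\beta(\text{reject}\mid\calC)\le\alpha+\eps .
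\]
\end{theorem}

The proof is in Appendix~\ref{app:oneshot}. On these designs Theorem~\ref{thm:upper} applies with $H_1=H_2=\rho I/2$ and $\kappa=\rho/6$. So a bounded number of exchanges and $O(\log^2p)$ numbers give power at least $1-2\eps$. A single message fails even if its length is an arbitrary polynomial in $\log p$. The bound covers every one-shot protocol, including conservative and biased ones.

The construction uses unequal designs. Machine $2$ measures $\beta_1$ plus one linear combination of the nuisance coefficients. Machine $1$ measures all the relevant nuisance coefficients, but does not know which combination is needed. Its response lies near a great many faces of its selection polyhedron. One of these faces could bias the needed combination, and a short message cannot describe them all.

\subsection{Conditioning on the aggregated model alone}

We now condition only on $\{\widehat E=E\}$. All three machines have the same orthogonal design on the selected predictors, up to scale:
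\begin{equation}\label{eq:gram}
G_0=\rho I,\qquad G_1=G_2=gI,\qquad g=(1-\rho)/2 .
\end{equation}
At $\beta_1=\theta$, data splitting has power $\Phi(\theta\sqrt\rho-z_\alpha)$ and the full-data $z$-test has power $\Phi(\theta-z_\alpha)$.

\begin{theorem}\label{thm:union}
For all $\alpha,\eps,\rho\in(0,1)$ and $\theta>0$ there is $c>0$ such that the following holds for all large $p$. There are a penalty $\lambda$, a set $E$ with $d\le2\log_2p$, and a family of designs satisfying \eqref{eq:gram}, that have this property. Let $\calC=\{\widehat E=E\}$. Take any protocol that is valid given $\calC$ on the family, and that uses at most $cp$ bits in any number of exchanges. Then for some design in the family and some $\beta$ with $\beta_1=\theta$,
\[
\pow^*_\calC(\beta)\ge\Phi(\theta-z_\alpha)-\eps,\qquad\PP_\beta(\text{reject}\mid\calC)\le\Phi(\theta\sqrt\rho-z_\alpha)+\eps .
\]
\end{theorem}

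The proof is in Appendix~\ref{app:union}. In the construction, each local support reveals that machine's estimate of $\beta_1$ almost exactly. The union hides these estimates only if it could have arisen from other pairs of supports. Deciding whether another such pair exists is a set disjointness problem.

The event in Theorem~\ref{thm:union} has probability of order $p^{-4}$. If the machines may use local rules other than the Lasso, the same gap occurs for typical outcomes. Here the designs are public, and each machine's rule is private.

\begin{theorem}\label{thm:typical}
For all $\alpha,\eps,\rho\in(0,1)$ and $\theta>0$ there is $c>0$ such that the following holds for all large odd $p$. There is a family of pairs of local selection rules, with \eqref{eq:gram} holding for every $E$ and with every set $\{y_k:\widehat E_k=E_k\}$ convex, that has this property. Take any protocol that is valid given $\{\widehat E=E\}$ for every $E$ and every pair in the family, and that uses at most $c\,2^{p/10}$ bits. Then for some pair of rules, when the true coefficient vector is $(\theta,0,\dots,0)$,
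\begin{enumerate}[label=(\roman*)]
\item the optimal test given $\widehat E$ has unconditional power at least $\Phi(\theta-z_\alpha)-\eps$;
\item the protocol has unconditional power at most $\Phi(\theta\sqrt\rho-z_\alpha)+\eps$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:typical}.

\section{Conclusion}\label{sec:conc}

In the Gaussian linear model with a holdout, distributing the data costs essentially no selective power once the local supports and signs are conditioned upon. A bounded number of short exchanges gives an exact and nearly optimal test. In the worst case, one cannot reduce this to a single short message, and one cannot condition on the aggregated model alone without communication of order $p$.

The lower bounds use specially built designs, whose unselected columns lie in the span of the selected ones. They do not say how often such losses occur for natural designs. We also do not know whether the factor $1/\kappa$ in the number of exchanges is necessary, or whether the power guarantee extends to generalized linear models.

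\appendix
\section*{SUPPLEMENTARY MATERIAL}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Call a law on a Euclidean space \emph{$a$-strongly log-concave} if its density on a linear subspace has the form $\exp\{-a\|x\|^2/2-f(x)\}$, with $f$ convex and possibly infinite. Such a law $\pi$ has covariance at most $I/a$ \citep{brascamp1976}. It also satisfies $W_2^2(\pi',\pi)\le2\,\mathrm{KL}(\pi'\|\pi)/a$ for every $\pi'$ \citep{bobkov2000}.

\begin{lemma}\label{lem:tilt}
Let $\pi$ be $a$-strongly log-concave, and let $\pi_v(dx)\propto e^{\langle v,x\rangle}\pi(dx)$. Then
\[
W_2(\pi_v,\pi_{v'})\le\frac{\|v-v'\|}{a},\qquad\TV(\pi_v,\pi_{v'})\le\frac{\|v-v'\|}{2\sqrt a}.
\]
\end{lemma}

\begin{proof}
Every $\pi_v$ is $a$-strongly log-concave, so the log-Laplace transform of $\pi$ has Hessian at most $I/a$. Hence $\mathrm{KL}(\pi_v\|\pi_{v'})\le\|v-v'\|^2/(2a)$. Apply the transport inequality above and Pinsker's inequality.
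\end{proof}

\paragraph{Proof of (i).}
Write $\theta=\beta_1$. Given $\calC$, represent $s_0$ as $\sum_{k=0}^Kw_k$. The law of $(s,w)$ is then proportional to
\[
e^{\beta\tran S}\prod_{k=1}^K\mu_k(ds_k)\prod_{k=0}^K\N(0,H_k)(dw_k),\qquad S=As+\sum_{k=0}^Kw_k .
\]
Condition on $U$, which stays fixed for the rest of this appendix. The resulting law $\nu_\theta$ is proportional to $e^{\theta T}\nu_0$. Its $s$-marginal at $\theta=0$ is
\[
\pi(ds)\propto\exp\big\{-\tfrac12(S-As)\tran D(S-As)\big\}\prod_{k=1}^K\mu_k(ds_k).
\]

Under $\nu_0$, formula \eqref{eq:w} draws $w$ given $s$. The statistic $U$ is a function of $(t_1,\dots,t_K,w_0)$. So, given these variables, the $s_k$ are independent with laws \eqref{eq:local}. One step thus draws $(t,w_0)$ given $s$, and then $s$ given $(t,w_0)$. Its kernel $\calK$ is therefore reversible with respect to $\pi$.

Let $s^{(0)}$ be the observed state, and let $s^{(1)},\dots,s^{(M)}$ be the final states. When $\theta=0$, reversibility shows that the $M+1$ pairs $(s^{(m)},T^{(m)})$ are i.i.d.\ given the hub. For general $\theta$, their joint law is tilted by $e^{\theta T^{(0)}}$. Hence, given the unordered set of pairs, each pair is the observed one with probability proportional to $e^{\theta T^{(m)}}$. Ties have probability zero, by \eqref{eq:readout} below. It follows that $\widehat p$ is uniform when $\theta=0$ and stochastically larger when $\theta<0$. \qed

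\paragraph{Proof of (ii).}
\emph{Step 1: large signals.} Let $e_1$ be the first basis vector and $h=(I-DG_0)e_1$, so that $h\tran G_0h=\calI_0$. By \eqref{eq:w}, the readout of a state $s$ equals
\begin{equation}\label{eq:readout}
h\tran As+e_1\tran G_0DS+\sqrt{\calI_0}\,Y,\qquad Y=\calI_0^{-1/2}h\tran\sum_{k=0}^K\xi_k\sim\N(0,1).
\end{equation}
Define $Y^{(m)}$ from $(s^{(m)},T^{(m)})$ through this formula. Under $\nu_\theta$, the variable $Y^{(0)}$ is $\N(\theta\sqrt{\calI_0},1)$ and is independent of $s^{(0)}$. The law of $s^{(0)}$ is $\pi_\theta\propto e^{\theta h\tran As}\pi$.

Condition on the unordered set of pairs and apply the Neyman--Pearson lemma. For $\theta>0$, our test is at least as powerful as the test that ranks $Y^{(0)}$ among the $Y^{(m)}$. If $\alpha(M+1)\ge1$, its power is thus at least $1-M\Phi(-\theta\sqrt{\calI_0/2})$. This is at least $1-\eps$ when $\theta\sqrt{\calI_0}\ge\Theta:=2\sqrt{\log(M/\eps)}$. From now on assume $0<\theta\sqrt{\calI_0}\le\Theta$.

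\emph{Step 2: contraction.} By Pr\'ekopa's theorem \citep{prekopa1973}, $\mu_k$ has a log-concave density with respect to $\N(0,G_k)$. Since $H_k\succeq\kappa G_k$, we have $x\tran G_k^+x\ge\kappa\,x\tran H_k^{-1}x$ on the range of $G_k$. So $\prod_k\mu_k$ and $\pi$ are $\kappa$-strongly log-concave in the norm $\|\cdot\|_H$. The product of the laws \eqref{eq:local} is a fixed $(1+\kappa)$-strongly log-concave law, tilted by $\langle t,s\rangle_H$.

Let $\mathbf H$ be block diagonal with blocks $H_1,\dots,H_K$, and put $J=\mathbf HA\tran DA$. This operator is self-adjoint for $\langle\cdot,\cdot\rangle_H$. Its nonzero eigenvalues are those of $D^{1/2}(\sum_{k\ge1}H_k)D^{1/2}$, which is at most $D^{1/2}G_0D^{1/2}\preceq I$. So they lie in $[0,1]$.

Start one step from $s$ and one from $s'$, using the same $\xi$. Then $t-t'=(I-J)(s-s')$, so $\|t-t'\|_H\le\|s-s'\|_H$. Lemma~\ref{lem:tilt} gives
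\begin{equation}\label{eq:contract}
W_2\big(\calK(s,\cdot),\calK(s',\cdot)\big)\le\frac{\|s-s'\|_H}{1+\kappa},\qquad\TV\big(\calK(s,\cdot),\calK(s',\cdot)\big)\le\frac{\|s-s'\|_H}{2}.
\end{equation}

This has two consequences. First, $\pi_\theta$ is the tilt of $\pi$ by the vector $\theta\mathbf HA\tran h$, whose norm is at most $\theta\sqrt{\calI_0}$. Lemma~\ref{lem:tilt} gives $W_2(\pi_\theta,\pi)\le\Theta/\kappa$. So the law of the hub satisfies
\begin{equation}\label{eq:hub}
\TV(\pi_\theta\calK^R,\pi)\le(1+\kappa)^{-R}(1+1/\kappa)\,\Theta .
\end{equation}

Second, for every $f\in L^2(\pi)$,
\begin{equation}\label{eq:gap}
\|\calK^Rf-\pi f\|_{L^2(\pi)}\le(1+\kappa)^{-R}\|f-\pi f\|_{L^2(\pi)} .
\end{equation}
The argument is standard. For Lipschitz $f$, \eqref{eq:contract} gives $\|\calK^jf-\pi f\|_{L^2(\pi)}=O((1+\kappa)^{-j})$ as $j\to\infty$. Since $\calK$ is self-adjoint, the spectral measure of $f-\pi f$ is supported where $|x|\le(1+\kappa)^{-1}$. This proves \eqref{eq:gap} for Lipschitz functions, and these are dense.

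\emph{Step 3: power.} Let $\delta=\alpha\eps/8$, and choose $q$ with $\nu_0(T>q)=\alpha-2\delta$. The likelihood ratio is increasing in $T$, so the power of a threshold test is concave in its level. Thus $\nu_\theta(T>q)$ is at least the power of the optimal test given $U$, minus $2\delta/\alpha=\eps/4$.

Let $f(s)=\nu_0(T>q\mid s)$, and call the hub bad if $\calK^Rf>\alpha-\delta$ there. By \eqref{eq:gap}, Chebyshev's inequality and \eqref{eq:hub}, the hub is bad with probability at most
\[
(1+\kappa)^{-2R}\delta^{-2}+(1+\kappa)^{-R}(1+1/\kappa)\,\Theta .
\]
Given a good hub, the number of readouts above $q$ is binomial with mean at most $M(\alpha-\delta)$. If $M\delta\ge2$, Hoeffding's inequality shows that this number exceeds $\alpha M-1$ with probability at most $e^{-M\delta^2/2}$. If it does not, and $T^{(0)}>q$, then $\widehat p\le\alpha$.

Take
\[
M=\Big\lceil\frac{2}{\delta^{2}}\log\frac4\eps\Big\rceil,\qquad R=\Big\lceil\Big(1+\frac1\kappa\Big)\log\frac{4(1+1/\kappa)\Theta}{\eps\delta^2}\Big\rceil .
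\]
Since $\log(1+\kappa)\ge\kappa/(1+\kappa)$, each of the four error terms is at most $\eps/4$. Averaging over $U$ completes the proof. \qed

\paragraph{Proof of (iii).}
Couple the exact and rounded protocols through the same $\xi$ and $\zeta$, and suppose their unrounded states agree so far. Let $e$ and $e^{(0)}$ be the rounding errors in the current and observed states. The two vectors $t$ differ by $(I-J)e+Je^{(0)}$ plus one more rounding error. This has norm at most $3\eta$. By Lemma~\ref{lem:tilt}, the next states can be coupled to agree except with probability $3\eta/2$. There are $(M+1)R$ steps in all.

If all states agree, \eqref{eq:readout} shows that rounding changes $T^{(m)}-T^{(0)}$ by $h\tran A(e-e^{(0)})$. This is at most $2\eta\sqrt{\calI_0}$ in absolute value. Each readout contains an independent $\N(0,\calI_0)$ term, so each comparison changes with probability at most $2\eta$. The total is at most $5MR\eta$. \qed

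\section{Proofs of the lower bounds}

\subsection{Supporting results}

Let $Z=\sqrt{\calI}\,(G^{-1}S)_1$ be the full-data $z$-statistic. For fixed $U$, it is an increasing function of $T$. Before conditioning on selection, it is independent of $U$.

\begin{lemma}\label{lem:oracle}
Let $\beta_1>0$ and $\beta^*_1=0$, and let $\Psi$ be a probability measure. Suppose that, given $\calC$, the law of $(Z,U)$ is within $\delta<\alpha^2$ in total variation of $\N(0,1)\otimes\Psi$ under $\beta^*$, and of $\N(\beta_1\sqrt\calI,1)\otimes\Psi$ under $\beta$. Then
\[
\pow^*_\calC(\beta)\ge\Phi\big(\beta_1\sqrt\calI-z_{\alpha-\sqrt\delta}\big)-3\sqrt\delta .
\]
\end{lemma}

\begin{proof}
Let $z=z_{\alpha-\sqrt\delta}$, and let $\mathcal U$ be the set of $u$ with $\PP_{\beta^*}(Z>z\mid U=u,\calC)>\alpha$. Bounding $\PP_{\beta^*}(Z>z,\,U\in\mathcal U\mid\calC)$ from both sides gives
\[
\alpha\{\Psi(\mathcal U)-\delta\}\le(\alpha-\sqrt\delta)\Psi(\mathcal U)+\delta .
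\]
So $\Psi(\mathcal U)\le2\sqrt\delta$. Outside $\mathcal U$, the optimal test rejects whenever $Z>z$.
\end{proof}

The next lemma says that a short message cannot reveal one extra point in a dense Poisson process.

\begin{lemma}\label{lem:hide}
Let $W$ be a Poisson process with finite intensity $\Lambda$, and let $x\sim Q$ be independent of $W$. Suppose $\omega Q\le\Lambda$ on a set $\mathcal A$. Let $\phi$ be a function of point configurations with at most $2^B$ values, where $B\ge1$. Then the laws of $(x,\phi(W+\delta_x))$ and $(x,\phi(W))$ are within $Q(\mathcal A^c)+2\sqrt{B/\omega}$ in total variation.
\end{lemma}

\begin{proof}
Condition on $x\in\mathcal A$ and replace $\omega$ by $\omega Q(\mathcal A)$. This reduces the claim to the case $Q(\mathcal A)=1$. Write $W=W'+\sum_{i=1}^N\delta_{x_i}$. Here $N$ is Poisson with mean $\omega$, the $x_i$ are i.i.d.\ from $Q$, and $W'$ is an independent Poisson process.

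Given $(W',N)$, the points $x,x_1,\dots,x_N$ are independent and enter $\phi(W+\delta_x)$ symmetrically. So the mutual information between $x$ and $\phi(W+\delta_x)$ is at most $B/(N+1)$. Now use Pinsker's inequality and $\EE(N+1)^{-1}\le1/\omega$. We may replace $\phi(W+\delta_x)$ by $\phi(W+\delta_{x'})$, with $x'$ an independent copy of $x$, at a cost of $\sqrt{B/\omega}$. Removing $x'$ costs at most $\TV(N+1,N)=\frac12\EE|N/\omega-1|\le1/\sqrt\omega$.
\end{proof}

Under \eqref{eq:gram}, let $V_k=s_k/g\sim\N(\beta,I/g)$ be the least squares estimator on machine $k\in\{1,2\}$.

\begin{lemma}\label{lem:pin}
Assume \eqref{eq:gram}. Let $\calC$ restrict each of $V_{1,1}$ and $V_{2,1}$ to a fixed interval of length at most $\delta$. Let its other restrictions involve only components of $y_1,y_2$ orthogonal to the first column. Suppose $\beta$ and $\beta^*$ differ only in that $\beta_1=\theta>0$ and $\beta^*_1=0$. If a test has size at most $\alpha'$ at $\beta^*$ given $\calC$, then its power at $\beta$ given $\calC$ is at most $\Phi(\theta\sqrt\rho-z_{\alpha'+\theta\delta})$.
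\end{lemma}

\begin{proof}
Given $\calC$, the likelihood ratio of $(y_1,y_2)$ is proportional to $e^{g\theta(V_{1,1}+V_{2,1})}$. It therefore lies between $e^{-\theta\delta}$ and $e^{\theta\delta}$, and the two laws are within $\theta\delta$ in total variation. Regard $(y_1,y_2)$, drawn under $\beta$, as auxiliary randomness. We obtain a test based on $y_0$ with size at most $\alpha'+\theta\delta$. Apply the Neyman--Pearson lemma.
\end{proof}

We also use the following theorem of \citet{razborov1992}. Let $N=4\ell-1$. Two players with shared randomness hold sets $a,b\subset\{1,\dots,N\}$ of size $\ell$, with $|a\cap b|\le1$. Any protocol that decides whether $a\cap b$ is empty, with error at most $1/3$ on every input, uses $\Omega(N)$ bits.

\subsection{Proof of Theorem~\ref{thm:oneshot}}\label{app:oneshot}

Choose $\Delta>0$ with $\Phi(\Delta/\sqrt2-z_\alpha)\ge1-\eps/2$, and let $\rho=\min\{1,(\eps/4\Delta)^2\}$. Put
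\[
\tau=\sqrt{(\log p)/2},\qquad r=\lceil\tau^4\rceil,\qquad d=r+2,\qquad\lambda=\tau^2,\qquad E=\{1,\dots,d\}.
\]
All limits are as $p\to\infty$. Let $\sigma$ be the uniform law on the unit sphere of $\R^r$.

\paragraph{The designs.}
Let $\Pi$ be an $r\times(r+1)$ matrix with orthonormal rows and $\Pi\mathbf 1=0$. A design is indexed by a unit vector $u\in\R^r$ and a finite set $W$ of pairs $(v,f)$, where $v\in\R^r$ is a unit vector and $0<f\le2\tau$. On the selected predictors,
\[
X_{0,E}=\sqrt\rho\,I_d,\qquad X_{1,E}=\begin{pmatrix}0&\Pi\end{pmatrix},\qquad X_{2,E}=\begin{pmatrix}(1,\ u\tran\Pi)\\ \sqrt\rho\,I_d\end{pmatrix}.
\]
Machine $1$ also has a column $\lambda v/f$ for each $(v,f)\in W$, listed in order of $f$. All remaining columns are zero. Let $\calC$ be the event that machine $1$ selects nothing and machine $2$ selects $\{2,\dots,d\}$ with positive signs.

We use parameters of the form $\beta(\theta,\psi)=(\theta,\ \tau^3\mathbf 1+\Pi\tran\psi)$ with $|\theta|,\|\psi\|_2\le2\tau$. Then $y_1\sim\N(\psi,I_r)$, and the first observation on machine $2$ has mean $\theta+u\tran\psi$. Subtracting $u\tran y_1$ from that observation estimates $\theta$ with variance $2$. Hence $\calI\ge1/2$.

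\paragraph{Step 1: the event $\calC$ is likely.}
On machine $2$, the Gram matrix of columns $2,\dots,d$ is $\Pi\tran uu\tran\Pi+\rho I$. It has $\mathbf 1$ as an eigenvector. The inner products of these columns with column $1$ form the vector $\Pi\tran u$, which is orthogonal to $\mathbf 1$. So the candidate Lasso solution with positive signs on $\{2,\dots,d\}$ has all entries equal to $\tau^3-\lambda/\rho+O_P(\tau)>0$. Its residual has inner product $O_P(\tau)<\lambda$ with column $1$. Thus machine $2$ selects as required with probability tending to one.

On machine $1$, the columns in $E$ have inner products $O_P(\tau)<\lambda$ with $y_1$. So, with probability tending to one, machine $1$ selects nothing if and only if $|v\tran y_1|\le f$ for all $(v,f)\in W$.

Let $W$ be a Poisson process, independent of $u$ and the data, with intensity
\[
\Lambda(dv,df)=e^{\tau f-\tau^2/2}\,\sigma(dv)\,df,\qquad0<f\le2\tau .
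\]
Its total mass is at most $e^{3\tau^2/2}=o(p)$. So $W$ and one more point fit in the $p-d$ available columns with probability tending to one. We absorb the opposite event into the $o(1)$ terms. Define
\[
\mathcal L(y)=\int e^{\tau v\tran y-\tau^2/2}\,\sigma(dv).
\]
Given $y_1$, the expected number of violated constraints is at most $2\mathcal L(y_1)/\tau$. Also
\[
\EE\,\mathcal L(y_1)=\int e^{\tau v\tran\psi}\sigma(dv)\le e^{\tau^2\|\psi\|_2^2/(2r)}\le e^2 .
\]
Hence $\calC$ has probability $1-o(1)$ on average over $W$, uniformly over $u$ and the parameters above.

\paragraph{Step 2: one extra face makes the alternative look null.}
Let $\beta^{\rm alt}=\beta(\Delta,\tau u)$ and $\beta^{\rm null}=\beta(0,(\tau+\Delta)u)$. The first observation on machine $2$ has the same law under both. The other $2d$ observations in $(y_0,y_2)$ have Kullback--Leibler divergence $2\rho\Delta^2$. So the two laws of $(y_0,y_2)$ are within $\sqrt\rho\,\Delta\le\eps/4$ in total variation.

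Let $\chi(u,W,y)$ be the rejection probability of the protocol when it is run on design $(u,W)$ and data $y$, with the outcome $\calC$ announced. Write $\calC_W$ for the event $\calC$ under this design. For $0<f\le2\tau$, validity on the design with the extra point $(u,f)$ gives
\[
\EE_{\beta^{\rm null}}\big[\chi(u,W+\delta_{(u,f)},y)\,1_{\calC_W}\,1\{|u\tran y_1|<f\}\big]\le\alpha\,\PP_{\beta^{\rm null}}(u\tran y_1<f).
\]
Multiply by $\Delta e^{-\Delta(f-\tau)+\Delta^2/2}$ and integrate over $f$. With $\varphi$ the standard normal density,
\[
\Delta e^{-\Delta(f-\tau)+\Delta^2/2}\,\varphi(x-\tau-\Delta)=\varphi(x-\tau)\,\Delta e^{-\Delta(f-x)} .
\]
So the right side integrates to at most $\alpha$. The left side becomes an expectation in which $y_1\sim\N(\tau u,I)$ and $f-u\tran y_1$ is an independent exponential variable of rate $\Delta$.

Now average over $u\sim\sigma$ and $W$. By Step 1, the event $\calC_W\cap\{|u\tran y_1|<f\le2\tau\}$ has probability $1-o(1)$. After switching the law of $(y_0,y_2)$ from null to alternative, we obtain
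\begin{equation}\label{eq:planted}
\EE\,\chi(u,W+\delta_{(u,f)},y)\le\alpha+\eps/4+o(1),
\end{equation}
where all of $y$ is now drawn under $\beta^{\rm alt}$.

\paragraph{Step 3: the message cannot reveal the extra face.}
The marginal law of $y_1$ has density $\mathcal L$ with respect to $\N(0,I)$. So $\mathcal L(y_1)\ge1/\tau$ with probability at least $1-1/\tau$. Let $Q$ be the law of $(u,f)$ given $y_1$. On $\{0<f\le2\tau\}$ it satisfies
\[
\frac{dQ}{d\Lambda}(u,f)=\frac{\Delta\,e^{-(\tau+\Delta)(f-u\tran y_1)}}{\mathcal L(y_1)}\,1\{f>u\tran y_1\}.
\]
Let $\delta=\eps/(8\Delta)$ and $\mathcal A=\{0<f\le2\tau,\ f-u\tran y_1\ge\delta\}$. Then $\EE\,Q(\mathcal A^c)\le\eps/8+o(1)$. When $\mathcal L(y_1)\ge1/\tau$, we have $\omega Q\le\Lambda$ on $\mathcal A$, with $\omega=e^{\tau\delta}/(\Delta\tau)$.

Condition on $y_1$ and on the randomness of the protocol. The message of machine $1$ is then a function of its point configuration. The decision depends only on this message, on $u$, and on $(y_0,y_2)$. Given $u$, the pair $(y_0,y_2)$ is independent of $(W,f,y_1)$. Take $c=\delta/(2\sqrt2)$, so that the message has $B\le e^{\tau\delta/2}=o(\omega)$ bits. Lemma~\ref{lem:hide} and \eqref{eq:planted} give
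\begin{equation}\label{eq:unplanted}
\EE\,\chi(u,W,y)\le\alpha+\eps/2+o(1).
\end{equation}

\paragraph{Step 4: the optimal test.}
Let $\beta^*=\beta^{\rm alt}-\Delta\calI G^{-1}e_1$. Then $\beta^*_1=0$, and $U$ has the same unconditional law under $\beta^*$ and $\beta^{\rm alt}$. The shift has bounded norm. It is orthogonal to $(0,\mathbf 1)$, because that vector is an eigenvector of $G$. So $\beta^*$ is among the parameters covered by Step 1.

By Step 1, \eqref{eq:unplanted} and Markov's inequality, some design $(u,W)$ has two properties. The event $\calC$ has probability $1-o(1)$ under both $\beta^*$ and $\beta^{\rm alt}$. The protocol has power at most $\alpha+\eps/2+o(1)$ at $\beta^{\rm alt}$ given $\calC$. For this design, Lemma~\ref{lem:oracle} gives $\pow^*_\calC(\beta^{\rm alt})\ge1-\eps/2-o(1)$. \qed

\subsection{Proof of Theorem~\ref{thm:union}}\label{app:union}

Let $r=\lfloor\log_2(p/8)\rfloor$. The set $E$ consists of predictor $1$ and $2r$ paired predictors $(i,0),(i,1)$ for $i=1,\dots,r$. For $x\in\{0,1\}^r$, put
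\[
F_1(x)=\{(i,x_i):i\le r\},\qquad F_2(x)=\{(i,1-x_i):i\le r\}.
\]
Take $X_{0,E}=\sqrt\rho\,I$, $X_{1,E}=X_{2,E}=\sqrt g\,I$ and $\lambda=gL$, where $L$ is large. All paired coefficients equal $L$, and $\beta_1$ is $0$ or $\theta$.

Fix a small $\delta>0$, depending only on $\alpha,\eps,\rho,\theta$. Partition $\R$ into $m$ intervals. Two are half-lines, with total probability at most $\delta$ under $\N(\theta,1/g)$. The others have length at most $\delta$. A \emph{code} for machine $k$ assigns to each $x\in\{0,1\}^r$ a set $J_k(x)$, which is either empty or one of these intervals.

\paragraph{Step 1: building a code into a design.}
On machine $k$, the Lasso restricted to $E$ soft-thresholds $V_k$ at $L$. Its residual is $\sqrt g\,z$, where $z$ is $V_k$ clipped to $[-L,L]$ in each coordinate. An extra column $X_{k,E}a$ satisfies the optimality condition at this solution if and only if $|a\tran z|\le L$.

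If all these inequalities are strict, the restricted solution is the unique Lasso solution. If one fails, no Lasso solution is supported in $E$. So, by scaling $a$, one column imposes any inequality $a\tran z\le b$ with $b>0$, together with its mirror image $a\tran z\ge-b$. For a small $\gamma>0$, we impose the following.
\begin{enumerate}[label=(\alph*)]
\item For each $i$: $z_{(i,0)}+z_{(i,1)}\le2L-\gamma$.
\item If $J_k(x)$ is empty: $\sum_{j\in F_k(x)}z_j\le rL-\gamma$.
\item If $J_k(x)$ has endpoints $l<l'$:
\[
\sum_{j\in F_k(x)}z_j+\gamma z_1\le rL+\gamma l',\qquad\sum_{j\in F_k(x)}z_j-\gamma z_1\le rL-\gamma l .
\]
An inequality with an infinite endpoint is omitted.
\end{enumerate}
This takes at most $r+2^{r+1}\le p-d$ columns. The remaining columns are zero.

The law of $V_{k,j}-L$, for a paired predictor $j$, does not depend on $L$. Let $L\to\infty$ and $\gamma\to0$. With probability tending to one, the mirror inequalities hold, $z_1=V_{k,1}$, and $L-z_j=(L-V_{k,j})_+$ for all paired $j$. A sum of such deficits is zero when all its predictors are selected, and is positive otherwise. Hence, with probability tending to one:
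\begin{itemize}
\item (a) holds if and only if no pair is selected in full;
\item (b) and (c) hold if and only if $V_{k,1}\in J_k(x)$ whenever all of $F_k(x)$ is selected.
\end{itemize}

When neither machine selects a full pair, their supports cover all $2r$ paired predictors only if they equal $F_1(x)$ and $F_2(x)$ for some $x$. So $\calC$ differs by an event of vanishing probability from $\calC^\circ=\bigcup_x\calC^\circ_x$, where
\[
\calC^\circ_x=\big\{\{j\ne1:V_{k,j}>L\}=F_k(x)\ \text{ and }\ V_{k,1}\in J_k(x),\ \text{ for }k=1,2\big\}.
\]
These events are disjoint, and $\PP(\calC_x^\circ)=16^{-r}\prod_k\PP(V_{k,1}\in J_k(x))$ does not depend on $L$ or $\gamma$.

There are finitely many codes. We may therefore fix $L$ and $\gamma$ so that the following holds for $\beta_1\in\{0,\theta\}$ and all pairs of codes with $\calC^\circ\neq\emptyset$. The joint laws of the data and the signed supports, given $\calC$ and given $\calC^\circ$, are within $\delta$ in total variation. Under $\calC_x^\circ$ we take the supports to be $F_1(x)$ and $F_2(x)$, with positive signs.

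\paragraph{Step 2: the family.}
A \emph{cell} is a pair $\mathsf c=(J,J')$ of intervals from the partition. Let $N=4\ell-1$ be the largest such integer with $m^2N\le2^r$. Reserve a block of $N$ strings $x$ for each cell, with different blocks disjoint.

In the block of $\mathsf c=(J,J')$, choose sets $a_{\mathsf c}$ and $b_{\mathsf c}$ of size $\ell$ with $|a_{\mathsf c}\cap b_{\mathsf c}|\le1$. Put $J_1(x)=J$ for $x\in a_{\mathsf c}$, and $J_2(x)=J'$ for $x\in b_{\mathsf c}$. All other sets $J_k(x)$ are empty. Then $\calC_x^\circ$ is nonempty exactly when $x\in a_{\mathsf c}\cap b_{\mathsf c}$ for some $\mathsf c$. The family consists of all designs obtained in this way.

Call a design \emph{full} if $|a_{\mathsf c}\cap b_{\mathsf c}|=1$ for every cell. Under a full design, each cell is represented once. So, given $\calC^\circ$, the pair $(V_{1,1},V_{2,1})$ has its unconditional law, and its cell determines $x$.

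For each paired $j$, exactly one of $V_{1,j}$ and $V_{2,j}$ exceeds $L$. Since $G_1=G_2$, the law of their sum does not depend on which one does. Hence, given $\calC^\circ$, the vector $U$ is independent of $Z\sim\N(\beta_1,1)$, and its law does not depend on $\beta_1$. If $\delta$ is small enough, Lemma~\ref{lem:oracle} gives $\pow^*_\calC(\beta)\ge\Phi(\theta-z_\alpha)-\eps$ at $\beta_1=\theta$, for every full design.

\paragraph{Step 3: the reduction.}
Write $\pow_0=\Phi(\theta\sqrt\rho-z_\alpha)$. Suppose a valid protocol uses $B$ bits and has power above $\pow_0+\eps$ on every full design. Two players holding a disjointness instance $(a,b)$ proceed as follows.
\begin{enumerate}
\item With shared randomness, they draw a cell $\mathsf c_0$ from the unconditional law of the cell of $(V_{1,1},V_{2,1})$ at $\beta_1=\theta$.
\item In the block of $\mathsf c_0$, they place a shared, uniformly random pair of sets of size $\ell$ with exactly one common element $x_0$.
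\item In every other block, they place the images of $a$ and $b$ under a shared, uniformly random bijection onto that block. The bijections are independent.
\item Player $k$ now knows the design of machine $k$. Since $\calC_{x_0}^\circ$ is a product event, each player can draw that machine's response given $\calC^\circ_{x_0}$ at $\beta_1=\theta$.
\item They run the protocol, with player $1$ also simulating the central machine.
\end{enumerate}

If $|a\cap b|=1$, the design is a uniformly random full design, independent of $\mathsf c_0$. The data then have their law given $\calC^\circ$. So the protocol rejects with probability at least $\pow_0+\eps-\delta$.

If $a\cap b=\emptyset$, then $\calC^\circ=\calC^\circ_{x_0}$. By validity, the protocol has size at most $\alpha+\delta$ given this event. Both intervals of $\mathsf c_0$ have length at most $\delta$, except with probability $2\delta$. By Lemma~\ref{lem:pin}, the protocol rejects with probability at most $\Phi(\theta\sqrt\rho-z_{\alpha+\delta+\theta\delta})+2\delta$.

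For small $\delta$, the two probabilities are separated by $\eps/2$. So $O(\eps^{-2})$ independent repetitions decide disjointness with error at most $1/3$. Razborov's theorem gives $B=\Omega(\eps^2N)$. Since $N\ge p/(16m^2)-4$ and $m$ does not depend on $p$, this contradicts $B\le cp$ for small $c$. \qed

\subsection{Proof of Theorem~\ref{thm:typical}}\label{app:typical}

Let $p=2r+1$, with predictors labelled as above, and let $q=\lfloor2^{r/5}\rfloor$. Take $X_0=\sqrt\rho\,I_p$. Let $X_1$ and $X_2$ equal $\sqrt g\,I_p$ with one zero row added, so that each local response contains one coordinate of pure noise. Fix a small $\delta$. Partition $\R$ into $m$ intervals that are equally likely under $\N(\theta,1/g)$. Take $m$ so large that all but a fraction $\delta$ of them have length at most $\delta$. Limits are as $r\to\infty$.

\paragraph{The rules.}
Machine $k$ has a labelling $\ell_k:\{0,1\}^r\to\{0,1,\dots,m\}$ that uses every nonzero label. When $V_{k,1}$ falls in interval $j$, the machine picks $x_k$ uniformly from $\ell_k^{-1}(j)$ and selects $F_1(x_k)$. It makes this choice by cutting the range of its noise coordinate into equally likely intervals. Each selection event is thus defined by two interval constraints, and is convex. The family consists of all such pairs of rules.

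Draw all labels independently. Each nonzero label has probability $1/(qm)$. With probability tending to one, every nonzero label class has size $(1+o(1))2^r/(qm)$.

Compare the resulting law of $(\ell_1,\ell_2,x_1,x_2)$ at $\beta_1=\theta$ with the following \emph{planted} law. Draw $x_1,x_2$ and nonzero labels $j_1,j_2$ uniformly, set $\ell_k(x_k)=j_k$, and draw all other labels as before. The density of the first law with respect to the second is
\[
\prod_{k=1}^2\frac{2^r}{qm\,|\ell_k^{-1}(j_k)|},
\]
which tends to one in probability. So the two laws are within $o(1)$ in total variation.

\paragraph{The optimal test.}
Call $(x,x')$ a \emph{representation} if $F_1(x)\cup F_1(x')=F_1(x_1)\cup F_1(x_2)$. The number of representations is $2$ raised to the Hamming distance between $x_1$ and $x_2$. It exceeds $2^{0.45r}$ with probability tending to one. In a representation, each of $x$ and $x'$ determines the other.

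Under the planted law, the representations other than $(x_1,x_2)$ therefore carry independent label pairs $(\ell_1(x),\ell_2(x'))$. Each pair of nonzero labels is expected to occur at least $(2^{0.45r}-1)/(qm)^2\to\infty$ times. So all $m^2$ counts agree up to a factor $1+o(1)$, in probability.

Given $\widehat E$, the law of $(V_{1,1},V_{2,1})$ is its unconditional law reweighted by these counts, divided by the class sizes. The weights are $1+o(1)$ for both $\beta_1=0$ and $\beta_1=\theta$. The other coordinates of $V_1$ and $V_2$ are independent of selection. By Lemma~\ref{lem:oracle}, assertion (i) holds for a set of labellings with probability $1-o(1)$.

\paragraph{The reduction.}
Suppose a valid protocol with $B$ bits violates (ii) for all these labellings. It then rejects with probability at least $\pow_0+\eps-o(1)$ under the planted law.

Take a disjointness instance $(a,b)$ with sets of size $q$, and embed its $4q-1$ elements in $\{1,\dots,q^2\}$. The players draw $x_1,x_2,j_1,j_2$ with shared randomness and set $\ell_k(x_k)=j_k$. For every other representation $(x,x')$, they independently draw a shared uniform index $i\le q^2$ and shared uniform nonzero labels $j,j'$. They set
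\[
\ell_1(x)=j\,1\{i\in a\},\qquad\ell_2(x')=j'\,1\{i\in b\}.
\]
All remaining labels are drawn as in the planted law. Each player then draws a response at $\beta_1=\theta$, conditional on selecting $F_1(x_k)$, and they run the protocol.

If $|a\cap b|=1$, the events $\{i\in a\}$ and $\{i\in b\}$ are independent, each with probability $1/q$. So the players have produced the planted law.

If $a\cap b=\emptyset$, then $(x_1,x_2)$ is the only representation with two nonzero labels. The event $\{\widehat E=E\}$ then fixes both local supports. By Lemma~\ref{lem:pin}, the protocol rejects with probability at most $\Phi(\theta\sqrt\rho-z_{\alpha+\theta\delta})+2\delta+o(1)$.

For small $\delta$, the two cases are separated by $\eps/2$. As before, Razborov's theorem gives $B=\Omega(\eps^2q)=\Omega(\eps^22^{p/10})$. \qed

\end{document}
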